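# Closed-Loop Stability Can Force Sensitivity-Based Distributed Programming to Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed programming (SBDP) can be made convergent in distributed model predictive control by shortening the prediction horizon. This paper shows that the resulting controller may then be necessarily unstable. We consider scalar linear agents, where one actuated agent, stable or an integrator, drives at least two unactuated unstable agents with distinct rates. For every horizon, all diagonal quadratic costs and every discretization satisfying a mild sign condition, closed-loop stability forces the spectral radius of SBDP above one. The constant one is optimal. When the agents share the input directly and Euler discretization is used, we determine the least spectral radius compatible with stability within a factor $1+\sqrt2$ for two unstable agents. For rates in $[1,2]$, it grows exponentially with their number. Finally, we construct a four-agent network with input coupling on which no damping of the iterates resolves the conflict.

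## I. Introduction

Distributed model predictive control (DMPC) has to meet two requirements. The central optimal control problem (OCP) must define a stabilizing feedback, and the distributed algorithm must converge to its solution. Both depend on the horizon and on the weights.

Sensitivity-based coordination was developed for linear-quadratic problems in [2] and extended to non-convex programs by Pierer von Esch, Völz and Graichen [1]. They prove local convergence if the Jacobian of the iteration has norm below one, and they enforce this condition in optimal control through a short horizon [1, Thms. 1 and 2]. They conclude that the horizon can secure convergence for any coupling structure, leaving stability to a suitable terminal cost. The continuous-time guarantees in [3], [4] likewise combine a short horizon with a separate hypothesis ensuring nominal stability. Damping is suggested in [1] as a way to extend the admissible horizon.

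The closest negative results concern one requirement at a time. In [5, Ex. 1], SBDP and its damped version diverge on static quadratic programs with fixed costs, which motivates the transformed method SBDP+. In [6, Thm. 3], certain non-minimum-phase plants need a minimum horizon for stability, for a fixed penalized output, any input weight and no terminal cost. Neither result prevents a designer from meeting both requirements by retuning the running and terminal weights.

This paper exhibits networks on which no such retuning exists. For scalar agents and diagonal quadratic costs, the contributions are as follows:

- We give controllable, state-coupled networks with as few as three agents on which every stabilizing design makes SBDP diverge (Theorem 1). The resulting bound on the spectral radius is sharp.
- For a shared input and Euler discretization, we bound the least spectral radius compatible with stability from both sides (Theorem 2). It is at least $4^{m-2}/(2m)$ for $m$ unstable agents with distinct rates in $[1,2]$.
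- We give a stabilizable four-agent network with input coupling on which every stabilizing design also defeats every sequence of positive damping factors (Theorem 3).

The main tool is a positivity property: if SBDP converges, no two unstable agents receive feedback gains of opposite sign. Its proof adapts a bound of Marshall and Proschan on the mean life of series systems [7]. The step from signs to instability is classical, as in parity interlacing [8].

Section II states the problem and Section III reduces it to two matrices. Section IV contains the results, and Section V concludes.

*Notation:* $e_t$ is the $t$-th unit vector, $\mathbf 1$ is the all-ones vector and $\mathrm i^2=-1$. The matrix $L$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$.

## II. Problem Statement

Let $m\ge2$ and $a_0\le0<a_1<\dots<a_m$. The agents $i=1,\dots,m$, called leaves, obey
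$$\dot x_i=a_ix_i+w. \tag{1}$$
Agent $0$, called the hub, owns the scalar input $u$. We consider three networks.

- In the **fork**, the hub has the dynamics $\dot y=a_0y+u$, and $w=y$.
- In the **direct fork**, the hub has no state, and $w=u$.
- In the **bridge**, $m=2$, $a_0<0$, and the hub is that of the fork. A fourth agent obeys $\dot{\tilde y}=a_0\tilde y+u$, and $w=(1-\gamma)y+\gamma\tilde y$.

The fork is coupled through states only. The other two use input couplings, which are admitted in [1, Sec. V-A]. Both forks are controllable. The bridge is stabilizable, since $\tilde y-y$ decays.

As in [1], the horizon $T$ is divided into $N$ steps of length $h=T/N$, on which inputs and neighboring states are frozen. This gives
$$x_i^{k+1}=\alpha_ix_i^k+\beta_iw^k,\qquad y^{k+1}=\alpha_0y^k+\beta_0u^k, \tag{2}$$
and $\tilde y$ obeys the same equation as $y$.

**Assumption 1.** $0<\alpha_0\le1<\alpha_1<\dots<\alpha_m$, and all $\beta_i$ are positive.

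This holds for exact local integration with any $h$. It also holds for the Euler, Heun and classical Runge–Kutta schemes if $h|a_0|<1$, which is no restriction for $a_0=0$. For the direct fork, the conditions with index $0$ are omitted.

The central OCP minimizes
$$hR\sum_{k=0}^{N-1}(u^k)^2+\sum_{s}\Big(P_s(s^N)^2+hQ_s\sum_{k=0}^{N-1}(s^k)^2\Big) \tag{3}$$
subject to (2) and the initial state. Here $s$ runs over all scalar states, $R>0$, and $P_s,Q_s\ge0$.

A *design* is a choice of $T$, $N$, the weights and a discretization satisfying Assumption 1. The optimal $u^0$ is a linear function of the initial state. The design is *stabilizing* if this feedback makes (2) asymptotically stable.

## III. Reduced Form of the Iteration

### A. The spectrum of SBDP

Let $\mathcal H$ be the Hessian of (3). Split the constraint Jacobian as $C_0+C_1$, where $C_1$ contains the couplings between agents. The local optimality conditions of [1] show that the primal-dual iterates satisfy, exactly,
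$$p^q-p^*=J(p^{q-1}-p^*),\qquad J=-M_0^{-1}M_1,$$
$$M_0=\begin{bmatrix}\mathcal H&C_0^\top\\C_0&0\end{bmatrix},\qquad M_1=\begin{bmatrix}0&C_1^\top\\C_1&0\end{bmatrix}.$$
The regularity assumptions of [1] hold, because the dynamics determine the states and $R>0$.

We write $\rho$ for the spectral radius of $J$. If $\rho>1$, SBDP diverges from every initialization outside a proper affine subspace.

**Lemma 1.** For $\theta\in\mathbb C$, let $Z(\theta)$ map an input sequence to its state-input trajectory, with zero initial state and all couplings multiplied by $\theta$. A number $\mu\neq0$ is an eigenvalue of $J$ if and only if $Z(\theta)^\top\mathcal HZ(\theta)$ is singular at $\theta=1/\mu$.

*Proof.* The number $\mu$ is an eigenvalue exactly when $M_0+\theta M_1$ is singular. The state block of $C_0+\theta C_1$ is unit triangular. Eliminating states and multipliers therefore gives $\det(M_0+\theta M_1)=\pm\det(Z^\top\mathcal HZ)$. The transpose is not conjugated. ∎

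### B. Reduction for the two forks

For the direct fork, put $n=N$ and $v=(u^0,\dots,u^{N-1})$.

For the fork, let $N\ge2$ and $y^0=0$, and parametrize the input by $y^1,\dots,y^N$. The leaves do not depend on $y^N$, so we minimize over it and put $n=N-1$ and $v=(y^1,\dots,y^n)$.

For $1\le\tau\le n$, define
$$g_{i\tau}=(1,\alpha_i^{-1},\dots,\alpha_i^{1-\tau},0,\dots,0)^\top\in\mathbb R^n.$$
The successive leaf states influenced by $v$ are $\beta_i\alpha_i^{\tau-1}(\xi_i+g_{i\tau}^\top v)$. Here $\xi_i=\alpha_i^{\,o}x_i^0/\beta_i$, with $o=1$ for the direct fork and $o=2$ for the fork. Up to a positive factor and an additive constant, (3) becomes
$$v^\top Hv+\sum_{i,\tau}\nu_{i\tau}(\xi_i+g_{i\tau}^\top v)^2, \tag{4}$$
where all $\nu_{i\tau}\ge0$ and $\nu_{i1}\le\dots\le\nu_{i,n-1}$.

For the direct fork, $H=I$. For the fork, divide the cost by $hR\alpha_0/\beta_0^2$. The hub cost is then tridiagonal with off-diagonal entries $-1$. Its first $n$ diagonal entries are equal and at least $\alpha_0+1/\alpha_0\ge2$, and its last is at least $1/\alpha_0\ge1$. Eliminating $y^N$ yields
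$$H=L+cI+\tilde c\,e_ne_n^\top,\qquad c,\tilde c\ge0. \tag{5}$$
This matrix is positive definite and irreducible with nonpositive off-diagonal entries, so $H^{-1}$ is entrywise positive.

Set
$$S=\sum_{i,\tau}\nu_{i\tau}g_{i\tau}g_{i\tau}^\top,\qquad z_{i\tau}=g_{i\tau}^\top(H+S)^{-1}e_1,\qquad \kappa_i=\sum_\tau\nu_{i\tau}z_{i\tau}.$$
The condition in Lemma 1 reads $\det(H+\theta^2S)=0$. Hence the nonzero eigenvalues of $J$ are $\pm\mathrm i\sqrt{\sigma_l}$, where $\sigma_l$ are the nonzero eigenvalues of $H^{-1}S$. In particular,
$$\rho^2=\sigma:=\lambda_{\max}(H^{-1}S). \tag{6}$$

The minimizer of (4) has $v_1=-\sum_i\kappa_i\xi_i$, which gives the feedback gains on the leaves. Expanding the monic characteristic polynomial $\chi$ of the closed loop, we obtain
$$\chi(\alpha_i)=\alpha_i^{\,o}\,\kappa_i\prod_{1\le j\le m,\ j\ne i}(\alpha_i-\alpha_j). \tag{7}$$
The gain on $y$ does not enter (7).

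## IV. Algorithmic Analysis

### A. Convergence excludes stability

For two of the vectors $g_{i\tau}$, say $g$ and $g'$, write $\Gamma(g,g')=g^\top H^{-1}g'$ and $\ell(g)=g^\top H^{-1}e_1$. Primes mark quantities belonging to $g'$.

**Lemma 2.** Let $H$ be of the form (5). There are numbers $d=d(g)>0$ such that, for all $g,g'$,
$$\frac{dd'}{d+d'}\le\frac{\Gamma(g,g')}{\ell\ell'}\le\min\{d,d'\}. \tag{8}$$

*Proof.* See Appendix A. ∎

This estimate turns a bound on $\sigma$ into information about signs.

**Lemma 3.** Let $H$ be of the form (5) or $H=I$. If $\sigma\le1$, then all $z_{i\tau}$ are nonnegative.

*Proof.* First assume (5) and $\sigma<1$, and put $\mathcal N=\operatorname{diag}(\nu_{i\tau})$. The resolvent identity gives
$$z=\ell-\Gamma\mathcal Nz. \tag{9}$$
The matrix $\Gamma\mathcal N$ has the same nonzero eigenvalues as $H^{-1}S$. Define $\Omega(g,g')=\ell\ell'd'-\Gamma(g,g')$. By (8),
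$$0\le\Omega(g,g')\le\Gamma(g,g')\,d'/d.$$
Thus $\Omega\mathcal N$ is nonnegative and entrywise dominated by a matrix similar to $\Gamma\mathcal N$. The spectral radius is monotone on nonnegative matrices [9, Ch. 8], so that of $\Omega\mathcal N$ is below one.

With the scalar $\lambda=1-\sum_{g'}\ell'd'\nu'z'$, equation (9) becomes $z=\lambda\ell+\Omega\mathcal Nz$. Therefore
$$z=\lambda\sum_{k\ge0}(\Omega\mathcal N)^k\ell,$$
and the sum is a positive vector. If $\lambda\le0$, then $z\le0$, and (9) gives $z\ge\ell>0$, a contradiction. Hence $z>0$.

The case $\sigma=1$ follows by continuity. For $H=I$, apply the result to the pair $(L+cI,\,cS)$, multiply $z$ by $c$, and let $c\to\infty$. ∎

**Theorem 1.** Consider any design for the fork or the direct fork. If $\rho\le1$, the closed loop has a real eigenvalue in each interval $[\alpha_i,\alpha_{i+1}]$, $1\le i<m$. Consequently, every stabilizing design has $\rho>1$.

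*Proof.* By (6) and Lemma 3, all $\kappa_i$ are nonnegative. Then (7) gives $\chi(\alpha_i)\chi(\alpha_{i+1})\le0$, so $\chi$ has a root in $[\alpha_i,\alpha_{i+1}]\subset(1,\infty)$. For the fork with $N=1$, the leaf gains vanish and each $\alpha_i$ is itself an eigenvalue. ∎

The theorem concerns the spectral radius, so replacing the norm condition of [1, Thm. 1] by a sharper criterion cannot help. The proof uses only $\nu_{i\tau}\ge0$ and thus also covers time-varying weights on the leaves.

**Example 1.** Consider the three agents
$$\dot y=-y+u,\qquad \dot x_1=x_1+y,\qquad \dot x_2=2x_2+y.$$
For fixed weights and $N$, SBDP converges on all sufficiently short horizons. Stabilizing designs also exist, as Theorem 2 will show. By Theorem 1, no design has both properties.

**Remark 1.** The forks have no diagonal quadratic control Lyapunov function if the hub has a state, but this alone does not explain Theorem 1. The fork with one leaf has none either, and it can be tuned. Take Euler discretization, $N=2$, $R=1$, zero running state weights and $P_{x_1}=k/h$. As $h\to0$, the feedback tends to $u=-P_yy-kx_1$, while $\rho^2\le kh^2$. This feedback stabilizes if $P_y>a_0+a_1$ and $k>a_1(P_y-a_0)$.

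Separability of the cost cannot be dropped either. With $N=1$, the coupled running cost $(u+K\mathbf x)^2$ in the full state $\mathbf x$ reproduces any given feedback $K$, and SBDP terminates finitely on the fork.

### B. The least spectral radius compatible with stability

Let $\rho_*$ be the infimum of $\rho$ over all stabilizing designs with Euler discretization, that is, $\alpha_i=1+ha_i$ and $\beta_i=h$. With all indices in $\{1,\dots,m\}$, define
$$\Delta_i=\prod_{j\ne i}|a_i-a_j|,\qquad \Lambda=\frac{\sum_ia_i^m/\Delta_i}{\sum_ia_i},$$
$$B_i=\frac{\prod_{j\ne i}(a_i+a_j)}{\Delta_i},\qquad V_{ij}=\frac{2\sqrt{a_ia_jB_iB_j}}{a_i+a_j}.$$
We have $\Lambda\ge1$, since $\sum_ia_i^m/\prod_{j\ne i}(a_i-a_j)=\sum_ia_i$.

**Theorem 2.**

i) For the direct fork, and for the fork with $a_0<0$,
$$1\le\rho_*\le\lambda_{\max}(V)\le\sum_iB_i.$$

ii) For the direct fork,
$$\sqrt{1+\rho_*^2}\ge\Lambda+\sqrt{\Lambda^2-1}.$$

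*Proof.* See Appendix B. ∎

If all ratios $a_{i+1}/a_i$ tend to infinity, then $V\to I$ and $\rho_*\to1$. The constant one in Theorem 1 is therefore optimal for both forks and every $m$.

**Corollary 1.** Consider the direct fork.

i) If $m=2$ and $b=2\sqrt{a_1a_2}/(a_2-a_1)$, then
$$\max\{1,b\}\le\rho_*\le b+\sqrt{1+b^2}.$$
These bounds differ by a factor of at most $1+\sqrt2$.

ii) If $a_1,\dots,a_m\in[1,2]$, then
$$\frac{4^{m-2}}{2m}\le\frac\Lambda2\le\rho_*\le2m\,3^{m-1}\Lambda.$$

*Proof.* For $m=2$, we have $\Lambda+\sqrt{\Lambda^2-1}=B_1=B_2=\sqrt{1+b^2}$ and $V_{12}=b$. This gives i).

For ii), the Chebyshev polynomial $T_{m-1}(2a-3)$ is bounded by one on $[1,2]$ and has leading coefficient $2^{2m-3}$. Lagrange interpolation gives $\sum_i1/\Delta_i\ge2^{2m-3}$, so $\Lambda\ge4^{m-2}/m$. Next, $\Lambda\le\sqrt{1+\rho_*^2}\le2\rho_*$. The upper bound follows from $B_i\le3^{m-1}a_i^m/\Delta_i$ and $\sum_ia_i\le2m$. ∎

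For fixed $m$ and $a_i=1+(i-1)\delta$, this determines the exact order $\rho_*=\Theta(\delta^{1-m})$ as $\delta\to0$.

**Example 1 (cont.).** Here $1\le\rho_*\le3+2\sqrt2$. If the two leaves receive the input directly, then $2\sqrt2\le\rho_*\le3+2\sqrt2$.

### C. Damped iterations

Damping moves the primal-dual iterate by a factor $\omega>0$ of the SBDP step, which replaces $J$ by $I+\omega(J-I)$. On the forks, a small $\omega$ restores convergence because the spectrum is imaginary. However,
$$|1-\omega+\mathrm i\omega\rho|^2\ge\frac{\rho^2}{1+\rho^2}$$
for every real $\omega$. The corresponding error component thus needs at least $2\rho^2$ iterations to shrink by a factor $\mathrm e$. For stabilizing Euler designs in the setting of Corollary 1 ii), this is at least $16^{m-2}/(2m^2)$ iterations.

On the bridge, damping fails altogether.

**Theorem 3.** Consider the bridge with $\gamma\ge2000$. For every stabilizing design, $J$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>1$. Hence, for any damping factors $\omega_q>0$, the iterates fail to converge to $p^*$ from every initialization outside a proper affine subspace.

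*Proof.* See Appendix C. ∎

The two paths to the leaves cancel when the couplings are scaled by $\theta=1-1/\gamma$. By Theorem 1, stability forces large leaf weights, and these force a singular value of the parameter $\theta$ in Lemma 1 near that point. The constant $2000$ is not optimized.

## V. Conclusion

With diagonal quadratic costs, the short-horizon theorem of [1] cannot be strengthened to a guarantee that some convergent design also stabilizes. Three state-coupled scalar agents already rule this out, with the sharp threshold one. With input coupling, the unavoidable spectral radius of Euler designs can be exponential in the network size, and four agents can defeat damping.

These results concern SBDP and its damped version, together with the feedback defined by the exact OCP solution. They do not exclude transformed updates such as SBDP+ [5], or stabilization by truncated iterations. Whether Theorem 2 ii) and Theorem 3 have counterparts with state couplings only remains open.

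## Appendix

### A. Proof of Lemma 2

Let $\psi=H^{-1}e_1>0$ and $\psi_0=1$. Put $\Psi_t=\sum_{s=t}^n\psi_s$ for $0\le t\le n$, and $\Psi_{n+1}=0$.

*Step 1: Two monotone ratios.* The rows of $H\psi=e_1$ read $\psi_{t-1}+\psi_{t+1}=(2+c)\psi_t$ for $t<n$, and $\psi_{n-1}=(1+c+\tilde c)\psi_n$. Summing the rows $t,\dots,n$ gives
$$\psi_{t-1}-\psi_t=c\Psi_t+\tilde c\,\psi_n.$$
For $1\le t\le n$, let
$$U_t=\psi_t\Psi_t-\psi_{t-1}\Psi_{t+1}=\Psi_t^2-\Psi_{t-1}\Psi_{t+1}.$$
Then $U_n=\psi_n^2$, and for $t<n$,
$$U_t-U_{t+1}=\psi_t(\psi_t-\psi_{t+1}-c\Psi_{t+1})=\tilde c\,\psi_t\psi_n\ge0.$$
So all $U_t$ are positive, and
$$\Psi_t/\psi_{t-1}\ \text{ and }\ \Psi_{t+1}/\Psi_t\ \text{ are nonincreasing in } t. \tag{10}$$

*Step 2: The upper bound.* Let $G_t$ be the inverse of the principal submatrix of $H$ on the indices $t,\dots,n$, padded with zeros, and let $G_{n+1}=0$. Let $\psi^{(t)}$ be $\psi$ with its entries before $t$ set to zero. Then $G_te_t=\psi^{(t)}/\psi_{t-1}$, and block inversion gives
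$$G_t=G_{t+1}+\pi_t\psi^{(t)}\psi^{(t)\top},\qquad \pi_t=\frac1{\psi_{t-1}\psi_t}. \tag{11}$$
With $F_t=g^\top\psi^{(t)}$, we get $\ell=F_1$ and $\Gamma(g,g')=\sum_t\pi_tF_tF_t'$. Define
$$A_t=\pi_tF_t\Psi_t,\qquad d=\frac{\sum_tA_t}{\ell\,\Psi_1}.$$
The ratio $F'_t/\Psi_t$ is a weighted mean over a tail of the nonincreasing sequence $g'$. Hence $F_t'\le\ell'\Psi_t/\Psi_1$, and $\Gamma(g,g')\le\ell\ell'd$. By symmetry, the upper bound in (8) follows.

*Step 3: A tail estimate.* We claim that
$$\sum_{s\ge t}A_s\le\Psi_1^2\,d\,\frac{F_t}{\Psi_t}. \tag{12}$$
Let $g=g_{i\tau}$ and $\alpha=\alpha_i$. Both sides vanish for $t>\tau$. For $t\le\tau$, put $f^{(t)}_j=(G_t\mathbf 1)_{t+j}$. By (11), $\sum_{s\ge t}A_s=g^\top G_t\mathbf 1$, so
$$D_t:=\frac{\Psi_t}{F_t}\sum_{s\ge t}A_s=\frac{\sum_{j=0}^{\tau-t}\alpha^{-j}f^{(t)}_j}{\sum_{j=0}^{\tau-t}\alpha^{-j}\psi_{t+j}/\Psi_t}.$$
Since $D_1=\Psi_1^2d$, we must show $D_t\le D_1$. This takes three comparisons.

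First, $f_0^{(t)}=\Psi_t/\psi_{t-1}\le f_0^{(1)}$ by (10). With $\delta_{-1}=0$, the differences $\delta_j=f^{(1)}_j-f^{(t)}_j$ satisfy
$$\delta_{j+1}-\delta_j=\delta_j-\delta_{j-1}+c\delta_j,\qquad 0\le j<n-t.$$
By induction they are nondecreasing and nonnegative. Replacing $f^{(t)}$ by $f^{(1)}$ therefore does not decrease the numerator.

Second, by (10), the partial sums
$$\sum_{l=0}^j\frac{\psi_{t+l}}{\Psi_t}=1-\frac{\Psi_{t+j+1}}{\Psi_t}$$
are at least their values for $t=1$. As $\alpha^{-j}$ is nonincreasing, summation by parts shows that replacing $\psi_{t+j}/\Psi_t$ by $\psi_{1+j}/\Psi_1$ does not increase the denominator.

Third, (11) shows that $f^{(1)}_j/\psi_{1+j}=\sum_{s\le1+j}\pi_s\Psi_s$ increases with $j$. Extending both sums to $j=\tau-1$ thus does not decrease their ratio. The resulting ratio is $D_1$, which proves (12).

*Step 4: The lower bound.* Applying (12) to $g$ and to $g'$ gives
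$$\ell\ell'\Psi_1^2dd'=\sum_tA_t\sum_tA'_t\le\sum_t\Big(A_t'\sum_{s\ge t}A_s+A_t\sum_{s\ge t}A_s'\Big)\le\Psi_1^2(d+d')\,\Gamma(g,g').$$
This is the lower bound in (8). ∎

### B. Proof of Theorem 2

*Statement i).* The lower bound is Theorem 1.

For the upper bound, let $A=\operatorname{diag}(a_1,\dots,a_m)$ and $W_{ij}=1/(a_i+a_j)$. Then $W\succ0$ and $AW+WA=\mathbf 1\mathbf 1^\top$. For a diagonal $\Pi\succ0$, set
$$X=W+\Pi^{-1},\qquad Y=W-\Pi^{-1},\qquad A_{\rm cl}=A-\mathbf 1\mathbf 1^\top X^{-1}.$$
Since $AX-\mathbf 1\mathbf 1^\top=-YA$, we have $A_{\rm cl}=-YAX^{-1}$ and
$$A_{\rm cl}Y+YA_{\rm cl}^\top=-YX^{-1}\big(2A\Pi^{-1}+\mathbf 1\mathbf 1^\top\big)X^{-1}Y.$$
Thus $A_{\rm cl}$ is Hurwitz whenever $Y\succ0$, that is, whenever $\lambda_{\min}(\Pi W)>1$. Lyapunov identities of this kind are familiar from Hankel-norm approximation [10].

To choose $\Pi$, we use the classical inverse of a Cauchy matrix [11]. The partial fraction expansion
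$$\prod_j\frac{s-a_j}{s+a_j}=1-\sum_j\frac{r_j}{s+a_j}$$
has $|r_j|=2a_jB_j$, and evaluating it at $s=a_i$ gives $Wr=\mathbf 1$. Hence $W^{-1}A+AW^{-1}=rr^\top$, so $W^{-1}=DWD$ with $D=\operatorname{diag}(r)$.

It follows that $V=|D|^{1/2}W|D|^{1/2}$ is similar to its inverse. For $\Pi=(1+\varepsilon)\lambda_{\max}(V)|D|$ with $\varepsilon>0$, the eigenvalues of $\Pi W$ therefore lie in
$$[\,1+\varepsilon,\ (1+\varepsilon)\lambda_{\max}(V)^2\,].$$

It remains to realize $A_{\rm cl}$ as a limit of designs. Take $R=1$ and set all state weights to zero except for the following terminal weights:

- For the direct fork, let $P_{x_i}=\Pi_{ii}\alpha_i^{-2N}$ and put $\eta_i=x_i$.
- For the fork, let $P_{x_i}=\Pi_{ii}(a_i-a_0)^2\alpha_i^{-2N}$ and put $\eta_i=(a_i-a_0)x_i+y$.

In both cases $\eta_i^{k+1}=\alpha_i\eta_i^k+hu^k$. The cost is $h\|u\|^2+(\bar\eta+hGu)^\top\Pi(\bar\eta+hGu)$, where
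$$\bar\eta_i=\eta_i^0-\alpha_i^{-N}\alpha_0^Ny^0,\qquad G_{ik}=\alpha_i^{-k-1}-\alpha_i^{-N}\alpha_0^{N-1-k},\quad 0\le k<N.$$
The terms containing $\alpha_0$ are absent for the direct fork. Consequently,
$$u=-G^\top(\Pi^{-1}+hGG^\top)^{-1}\bar\eta,\qquad \rho^2=\lambda_{\max}(h\Pi GG^\top).$$

Let $h\to0$ and $Nh\to\infty$. Since $Nh\,\alpha_i^{-2N}\to0$, we have $hGG^\top\to W$, and the first column of $G$ tends to $\mathbf 1$. The feedback tends to $-\mathbf 1^\top X^{-1}\eta$.

The closed-loop matrix is thus $I+h(A_\infty+o(1))$. For the direct fork, $A_\infty=A_{\rm cl}$. For the fork, $A_\infty$ is block triangular in the coordinates $(\eta,y)$, with diagonal blocks $A_{\rm cl}$ and $a_0<0$. The designs are therefore eventually stabilizing, and $\rho^2\to\lambda_{\max}(\Pi W)$. Letting $\varepsilon\to0$ gives
$$\rho_*\le\lambda_{\max}(V)\le\operatorname{tr}V=\sum_iB_i.$$

*Statement ii).* Fix a stabilizing Euler design. Then $\sum\nu_{i\tau}=e_1^\top Se_1>0$, and
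$$\kappa:=\sum_i\kappa_i=e_1^\top S(I+S)^{-1}e_1\in(0,1).$$
We bound $\sum_i|\kappa_i|/\kappa$ from both sides.

The upper bound follows the proof of Kantorovich's inequality [9, Ch. 7]. Let $t=\sqrt{1+\rho^2}$. From $|z|\le\frac12(t^{-1}+tz^2)$, we get
$$\sum_i|\kappa_i|\le\tfrac12\,e_1^\top\big(t^{-1}S+tS(I+S)^{-2}\big)e_1\le\tfrac12(t+t^{-1})\,\kappa. \tag{13}$$
The last step holds because $x/t+t/x\le t+1/t$ on $[1,t^2]$, which contains the spectrum of $I+S$.

For the lower bound, note that
$$\chi(s)=\prod_j(s-\alpha_j)+\sum_i\alpha_i\kappa_i\prod_{j\ne i}(s-\alpha_j).$$
Write the moduli of its roots as $1-h\varepsilon_l$ with $\varepsilon_l>0$. Put $\bar\varepsilon=\sum_l\varepsilon_l$ and $\bar a=\sum_ja_j$. Then
$$|\chi(\alpha_i)|\ge h^m\prod_l(a_i+\varepsilon_l)\ge h^ma_i^{m-1}(a_i+\bar\varepsilon),$$
and (7) gives $\alpha_i|\kappa_i|\ge h\,a_i^{m-1}(a_i+\bar\varepsilon)/\Delta_i$.

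On the other hand, $|\chi(0)|=(1-\kappa)\prod_j\alpha_j$. Using $\prod(1-x_l)\ge1-\sum x_l$ for $x_l\in[0,1]$, we obtain
$$\alpha_i\kappa=\alpha_i-\prod_l(1-h\varepsilon_l)\prod_{j\ne i}\alpha_j^{-1}\le h(\bar a+\bar\varepsilon).$$
Since $(a_i+\bar\varepsilon)/(\bar a+\bar\varepsilon)\ge a_i/\bar a$, the two estimates give $\sum_i|\kappa_i|\ge\Lambda\kappa$.

Together with (13), this yields $t+1/t\ge2\Lambda$. As $t\ge1$, we conclude that $t\ge\Lambda+\sqrt{\Lambda^2-1}$. ∎

### C. Proof of Theorem 3

The subspace $y=\tilde y$ is invariant under every input. On it, the OCP is that of a fork with hub weights $Q_y+Q_{\tilde y}$ and $P_y+P_{\tilde y}$. A stabilizing design for the bridge therefore stabilizes this fork. By Theorem 1, $N\ge2$ and its matrices satisfy $\sigma=\lambda_{\max}(H^{-1}S)>1$.

*Step 1: A trace bound.* We show that $\operatorname{tr}(H^{-1}S)\le32\sigma$.

Fix a leaf and let $S_i=\sum_\tau\nu_{i\tau}g_{i\tau}g_{i\tau}^\top$. Put $g=g_{in}$, $f=H^{-1}g>0$ and $\phi=g^\top f$. Since $H^{-1}$ is entrywise positive,
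$$\operatorname{tr}(H^{-1}S_i)\le\phi\sum_\tau\nu_{i\tau}. \tag{14}$$

Let $f_0=0$, $\delta_t=f_t-f_{t-1}$ for $t\le n$, and $\delta_{n+1}=-\tilde cf_n\le0$. The equation $Hf=g$ reads $\delta_{t+1}-\delta_t=cf_t-g_t$.

Suppose that $\delta_{t+1}>\max\{\delta_t,0\}$ for some $t<n$. Then $cf_{t+1}-g_{t+1}\ge cf_t-g_t>0$, so $\delta_{t+2}>\delta_{t+1}>0$. Induction gives $\delta_{n+1}>0$, a contradiction.

Hence a positive increment is at most every earlier increment. It follows that $\delta_{t+1}\le f_t/t$, so $f_t/t$ and $g_tf_t/t$ are nonincreasing. Therefore
$$g_{i\tau}^\top f\ge\frac{\tau(\tau+1)}{n(n+1)}\,\phi\ge(\tau/n)^2\phi.$$
Since $\nu_{i1}\le\dots\le\nu_{i,n-1}$, the $\nu$-weighted mean of $\tau/n$ is at least $1/2$ unless $S_i=0$. Jensen's inequality gives
$$\sigma\ge\frac{f^\top S_if}{f^\top Hf}\ge\phi\sum_\tau\nu_{i\tau}(\tau/n)^4\ge\frac\phi{16}\sum_\tau\nu_{i\tau}.$$
Combining this with (14) for both leaves proves the bound.

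*Step 2: A spectral gap.* By Step 1, fewer than $64$ eigenvalues of $H^{-1}S$ exceed $\sigma/2$. Some open subinterval of $(\sigma/2,\sigma)$ of length at least $\sigma/128$ thus contains none. Its midpoint $s$ satisfies
$$|1-\sigma_l/s|\ge1/256 \tag{15}$$
for all eigenvalues $\sigma_l$.

*Step 3: Locating an eigenvalue of $J$.* Scale the couplings of the bridge by $\theta$ and start from the zero state. Then $\tilde y=\theta y$, and the leaves are driven by $\theta\zeta y$, where $\zeta=1+\gamma(\theta-1)$.

In the coordinates $y^1,\dots,y^N$, the matrix of Lemma 1 is a positive multiple of
$$H_y+\theta^2H_{\tilde y}+\theta^2\zeta^2\operatorname{diag}(S,0).$$
Here $H_y\succ0$ and $H_{\tilde y}\succeq0$ are the cost matrices of the hub and of the fourth agent. Divide by $\theta^2$ and multiply on both sides by $(H_y+H_{\tilde y})^{-1/2}$. The result is
$$\Phi(\zeta)=I+\zeta^2\hat S+(\theta^{-2}-1)E,\qquad 0\preceq E\preceq I.$$
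The matrix $\hat S\succeq0$ has the same nonzero eigenvalues as $H^{-1}S$, because $H^{-1}$ is the leading block of $(H_y+H_{\tilde y})^{-1}$.

Consider the disc $|\zeta|\le s^{-1/2}<\sqrt2$. On it, $|\theta-1|\le(1+\sqrt2)/2000$, and hence $|\theta^{-2}-1|<1/400$. On its boundary, (15) gives $\|(I+\zeta^2\hat S)^{-1}\|\le256$.

The last term of $\Phi$ can thus be scaled to zero without creating a singularity on the boundary. By the argument principle, $\det\Phi$ has as many zeros in the disc as $\det(I+\zeta^2\hat S)$. The latter vanishes at the interior points $\pm\mathrm i/\sqrt\sigma$.

Let $\zeta$ be a zero of $\det\Phi$ in the disc, with unit null vector $v$. Then
$$-\zeta^2\,v^*\hat Sv=1+(\theta^{-2}-1)\,v^*Ev.$$
Thus $|\arg(-\zeta^2)|\le\arcsin(1/400)$, and $|\operatorname{Re}\zeta|\le|\zeta|/400<1/2$. By Lemma 1, $\mu=1/\theta$ is an eigenvalue of $J$, and
$$|\theta|^2(\operatorname{Re}\mu-1)=\frac{1-\operatorname{Re}\zeta}{\gamma}-\frac{|\zeta-1|^2}{\gamma^2}\ge\frac1{2\gamma}-\frac6{\gamma^2}>0.$$

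Finally, each damped step multiplies the error component along a left eigenvector for $\mu$ by $1+\omega_q(\mu-1)$. This factor has modulus greater than one, so the component cannot tend to zero unless it vanishes initially. ∎
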